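\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\ox}{\overline{x}}
\newcommand{\op}{\overline{p}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\ola}{\overline{\lambda}}

\title{A Short Performance and Stability Proof for Nonlinear\\
Model Predictive Control with Abstract Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
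Pannek, Michael and Gerdts bound a modified closed loop cost of nonlinear model
predictive control with abstract updates. They use a nominal relaxed Lyapunov
inequality, a fixed decrease outside an invariant set, affine Lipschitz bounds,
and a true state that stays within a fixed distance of the nominal closed loop.
We prove their estimate by telescoping the optimal value of the predicted state
instead of the measured one. One comparison of values per step replaces three,
and a smaller threshold suffices. Solutions whose nominal and true initial
states both lie in the invariant set must be excepted: their cost is zero, and
an example shows that the original inequality can fail for them. For the
original threshold and under comparison bounds on the value function, we also
prove practical asymptotic stability directly, uniformly for bounded initial
parameters.
\end{abstract}

\section{Introduction}

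Model predictive control (MPC) builds a feedback from a succession of finite
horizon optimal control problems, see, e.g., \citet{GP11}. Its stability is
commonly established through terminal conditions \citep{MRRS00} or through a
relaxed Lyapunov inequality \citep{LR06,GR08}. When optimization takes too much
time, the problem can be solved in advance for a predicted state, and the
control is corrected when the measurement arrives. Sensitivity updates
\citep{ZB09}, realtime iterations \citep{DBS05} and hierarchical schemes
\citep{BDKS07} provide such corrections.

\citet{PMG13}, cited below as PMG, treat these corrections as instances of one
abstract update. Their main result is a performance estimate (Theorem~9 there),
from whose proof they infer practical stability (Theorem~11 there). The argument
extends that of \citet[Theorem~3.2]{PG12}, and we know of no other proof. The
robust estimates of \citet{GPa15} and \citet{MWPNG26} concern different
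settings, namely multistep schemes and proportional plant--model mismatch with
quadratic costs.

The existing proof telescopes the optimal value along the \emph{true}
trajectory. Each step requires three comparisons of values: one at the current
state, one at the next state, and one for the shift of the parameter. A separate
monotonicity argument handles the positive part in the modified cost, and a
lower bound on the value at the last true state closes the sum.

Here we telescope the value of the \emph{predicted} state, taken with the
parameters from which it was predicted. The nominal hypotheses produce exactly
this number, and the constant $\sigma$ in the estimate is defined as an infimum
of such numbers. Hence one comparison per step is enough, the final lower bound
holds by definition, and the proof reduces to the single chain
\eqref{eq:chain}. The modified cost, the constant $\sigma$ and the telescoping
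principle come from the nominal theory of \citet{GR08}, see also \citet{GP09}.
Evaluating the value function at a nominal state is familiar from tube based
MPC, cf.\ \citet{MSR05,SKMA19}. Our contribution is the choice \eqref{eq:W} and
the resulting shortening. No result from the literature is used in the proofs.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:main} proves the
performance and stability theorems. Section~\ref{sec:updates} extends the
performance estimate to predictions that are reset from measurements.
Section~\ref{sec:example} gives an example marking the limits of the statement,
and Section~\ref{sec:end} concludes.

\section{Setup and Preliminaries}\label{sec:setup}

We write $s^+=\max\{s,0\}$. The class $\cK_\infty$ consists of the increasing
homeomorphisms of $[0,\infty)$. A continuous $\beta:[0,\infty)^2\to[0,\infty)$
is in $\cKL$ if $\beta(\cdot,t)\in\cK_\infty$ for every $t$ and
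$\beta(r,t)\to0$ as $t\to\infty$ for every $r$.

Let $X$, $U$, $P$ be metric spaces of states, controls and parameters, with
distances written as $\|x\|_y$. The model is $x(n+1)=f(x(n),u(n),p(n))$, the
constraint sets are $\mathbb X\subseteq X$ and $\mathbb U\subseteq U$, and the
stage cost is $\ell\ge0$. The target is an equilibrium
$x^\star=f(x^\star,u^\star,p^\star)$ with $u^\star\in\mathbb U$ and
$\ell(x^\star,u^\star,p^\star)=0$, and $\ell(x,u,p)>0$ for $x\ne x^\star$. These
properties of $x^\star$ are needed for stability only.

Fix a horizon $N\ge2$. For $x\in\mathbb X$ and a parameter window $p\in P^N$ let
\[
 V_N(x,p):=\min_u\sum_{k=0}^{N-1}\ell(x(k),u(k),p(k)),\qquad x(0)=x,
\]
where $u$ ranges over the admissible controls, i.e.\ those with
$u(k)\in\mathbb U$ and $x(k+1)\in\mathbb X$. As in PMG, a minimizer is assumed
to exist. Its first entry is the nominal feedback $\mu_N(x,p)$. The infimum for
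the infinite horizon is $V_\infty$, and the updated feedback is a given map
$\omu_N$. We abbreviate
\begin{gather*}
 g(x,p):=f(x,\mu_N(x,p),p(0)),\\
 \lambda(x,p):=\ell(x,\mu_N(x,p),p(0)),\qquad
 \ola(x,p):=\ell(x,\omu_N(x,p),p(0)).
\end{gather*}
Windows carry the maximum metric, and $p^\star$ also denotes the constant
window. The $n$th window of an infinite sequence $p$ is
$p_n:=(p(n),\dots,p(n+N-1))$. Given $\Delta_x,\Delta_p>0$, we call two pairs
$(\ox,\op)$ and $(x,p)$ in $X\times P^N$ \emph{close} if $\|\ox\|_x\le\Delta_x$
and $\|\op\|_p\le\Delta_p$.

\begin{assumption}\label{ass:sets}
There are sets $\cF\subseteq A\subseteq\mathbb X$ with $x^\star\in\cF$ such that
$g(\cF\times P^N)\subseteq\cF$ and $A$ contains every point within distance
$\Delta_x$ of a point of $\cF$.
\end{assumption}

\begin{definition}\label{def:solution}
A \emph{solution} consists of nominal sequences $x(\cdot),p(\cdot)$ and true
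sequences $\ox(\cdot),\op(\cdot)$ such that $x(0)\in\cF$ and, for all
$n\in\N_0$,
\begin{gather}
 x(n+1)=g(x(n),p_n),\label{eq:nominal}\\
 (\ox(n),\op_n)\text{ is close to }(x(n),p_n),\qquad
 \|p_{n+1}\|_{p_n}\le\Delta_p.\label{eq:bounds}
\end{gather}
A set $\cL\subseteq X$ is \emph{forward invariant} if $\ox(n)\in\cL$ implies
$\ox(n+1)\in\cL$ along every solution.
\end{definition}

Assumption~\ref{ass:sets} states the conditions of Theorem~6 of PMG in the form
in which they are used there. The bounds \eqref{eq:bounds} are their
Assumption~1, and \eqref{eq:nominal} is the recursion in the proofs of their
Theorems~6 and~9. The sequence $\ox(\cdot)$ is the state of the plant under
$\omu_N$, with measurement and modelling errors restricted only through
\eqref{eq:bounds}.

Replacing $\ox(n)$ by $x(n)$ at any set of instants turns a solution into a
solution. Therefore a forward invariant set satisfies
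\begin{equation}\label{eq:invariance}
 x(n)\in\cL\ \text{ or }\ \ox(n)\in\cL
 \quad\Longrightarrow\quad
 x(n+1)\in\cL\ \text{ and }\ \ox(n+1)\in\cL .
\end{equation}

\section{Stability and Feasibility}\label{sec:main}

Feasibility follows at once from Assumption~\ref{ass:sets}: induction gives
$x(n)\in\cF$, and then $\ox(n)\in A\subseteq\mathbb X$ by \eqref{eq:bounds}. For
the performance estimate we need to know how much costs and values change
between close pairs.

\begin{assumption}\label{ass:lip}
There are $a,b\ge0$ such that
\[
 |\ola(\ox,\op)-\lambda(x,p)|\le a,\qquad |V_N(\ox,\op)-V_N(x,p)|\le b
\]
for all close pairs $(\ox,\op)$, $(x,p)$ with $\ox\in A$ and $x\in\cF$.
\end{assumption}

The affine Lipschitz bounds in Assumption~8 of PMG, with slopes $L_\ell,L_V$ and
jump constants $S_\ell,S_V$, give this with
\[
 a=L_\ell(\Delta_x+\Delta_p)+S_\ell,\qquad b=L_V(\Delta_x+\Delta_p)+S_V .
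\]
In this notation their condition on the threshold $\varepsilon$ reads
\begin{equation}\label{eq:old}
 \varepsilon\ge a+(2b+L_V\Delta_p)/\alpha ,
\end{equation}
which implies condition (ii) below. Conditions (i) and (iii) are theirs, except
that $\cL$ need not be minimal.

\begin{theorem}\label{thm:performance}
Let Assumptions~\ref{ass:sets} and~\ref{ass:lip} hold, let $\cL\ni x^\star$ be
forward invariant, and put $D:=\cF\setminus\cL$. Suppose that $\alpha\in(0,1)$
and $\varepsilon$ satisfy
\begin{itemize}
 \item[(i)] $V_N(x,p)-V_N(g(x,p),p)\ge\alpha\lambda(x,p)$ on $\cF\times P^N$,
 \item[(ii)] $\varepsilon\ge a+b/\alpha$,
 \item[(iii)] $V_N(x,p)-V_N(g(x,p),p)\ge\alpha\varepsilon$ on $D\times P^N$.
\end{itemize}
Let $\sigma:=\inf\{V_N(g(x,p),p)\mid x\in D,\ p\in P^N\}$. Given a solution, set
\[
 c_n:=\bigl(\ola(\ox(n),\op_n)-\varepsilon\bigr)^+,\qquad
 T:=\{n\in\N_0\mid x(n)\in D\text{ or }\ox(n)\in D\}.
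\]
If $0\notin T$, then $T$ is empty. If $0\in T$, then
\begin{equation}\label{eq:performance}
 \alpha\sum_{n\in T}c_n\;\le\;V_N(\ox(0),\op_0)-\sigma
 \;\le\;V_\infty(\ox(0),\op)-\sigma .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:invariance}, $n+1\in T$ implies $x(n)\in D$. In particular $T$ is
an initial segment of $\N_0$, which gives the first claim. Now let $0\in T$. For
$n\in T$ put $y(n):=x(n)$ if $x(n)\in D$, and $y(n):=\ox(n)$ otherwise, so that
$y(n)\in D$. Define
\begin{equation}\label{eq:W}
 W_0:=V_N(\ox(0),\op_0),\qquad W_{n+1}:=V_N\bigl(g(y(n),p_n),p_n\bigr)\ge\sigma .
\end{equation}
For $n\in T$ with $n\ge1$ we have $y(n-1)=x(n-1)$, hence
$W_n=V_N(x(n),p_{n-1})$. So for every $n\in T$, the number $W_n$ is the value of
a pair close to $(y(n),p_n)$. The pair $(\ox(n),\op_n)$ is close to $(y(n),p_n)$
as well. Therefore
\begin{equation}\label{eq:chain}
\begin{aligned}
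 W_n-W_{n+1}
 &\ge V_N(y(n),p_n)-W_{n+1}-b
   &&\text{by Assumption~\ref{ass:lip},}\\
 &\ge \alpha\max\{\lambda(y(n),p_n),\varepsilon\}-b
   &&\text{by (i) and (iii),}\\
 &\ge \alpha\max\{\ola(\ox(n),\op_n),\varepsilon\}-\alpha a-b
   &&\text{by Assumption~\ref{ass:lip},}\\
 &=\alpha c_n+\alpha\varepsilon-\alpha a-b\;\ge\;\alpha c_n
   &&\text{by (ii).}
\end{aligned}
\end{equation}
Summation gives $\alpha\sum_{n=0}^Kc_n\le W_0-W_{K+1}\le W_0-\sigma$ for every
$K\in T$, which is the first inequality. The second holds because $\ell\ge0$ and
an admissible infinite control remains admissible when truncated.
\end{proof}

\begin{remark}\label{rem:compare}
(i) The modified closed loop cost of PMG charges $c_n$ if $\ox(n)\in D$ and
nothing if $\ox(n)\in\cL$. It is not defined for other states. Whenever it is
defined, it equals
\[
 \overline V:=\sum_{n:\ \ox(n)\in D}c_n\;\le\;\sum_{n\in T}c_n .
\]
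Thus Theorem~\ref{thm:performance} yields their estimate
$\alpha\overline V\le V_N-\sigma\le V_\infty-\sigma$ unless both $x(0)$ and
$\ox(0)$ lie in $\cL$. In that case $\overline V=0$, and their assertion reduces
to $V_N(\ox(0),\op_0)\ge\sigma$. This is false in general, see
Section~\ref{sec:example}.

(ii) The proof in PMG uses invariance in the stronger sense that $x(n)\in\cL$
implies $\ox(n)\in\cL$ at the same instant. Under that convention $y(n)=x(n)$
throughout, and $T$ contains every $n$ with $\ox(n)\notin\cL$. Then
\eqref{eq:performance} also covers the cost that charges $c_n$ on all of
$A\setminus\cL$.

(iii) Two of the removed steps are delicate. Three comparisons of values cost
$3S_V$, while \eqref{eq:old} provides $2S_V$. Moreover, the definition of
$\sigma$ bounds values at nominal successors, and does not by itself bound
values at true states. Neither issue arises in \eqref{eq:chain}.
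\end{remark}

We turn to stability. For $\varepsilon>0$, the second line of \eqref{eq:chain}
gives a fixed decrease per step, so a $\cKL$ function can be written down
without a Lyapunov theorem.

\begin{theorem}\label{thm:stability}
In addition to the hypotheses of Theorem~\ref{thm:performance}, let
$\alpha\varepsilon\ge2b$, which holds under \eqref{eq:old}. Suppose that there
are $\alpha_1,\alpha_2\in\cK_\infty$ with
\begin{equation}\label{eq:sandwich}
 \alpha_1(\|x\|_{x^\star})\le V_N(x,p)\le
 \alpha_2(\|x\|_{x^\star}+\|p\|_{p^\star})
 \qquad\text{on }(A\setminus\cL)\times P^N .
\end{equation}
Then for every $R\ge0$ there is $\beta\in\cKL$ such that every solution with
$\|\op_0\|_{p^\star}\le R$ satisfies
\[
 \|\ox(n)\|_{x^\star}\le\beta(\|\ox(0)\|_{x^\star},n)
 \qquad\text{whenever }\ox(n)\notin\cL .
\]
\end{theorem}

\begin{proof}
Let $\ox(n)\notin\cL$. By \eqref{eq:invariance}, $\ox(0)\notin\cL$ and
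$x(k)\in D$ for all $k<n$. With $W_0=V_N(\ox(0),\op_0)$, we first find
$\beta_0\in\cKL$, independent of the solution, such that
\begin{equation}\label{eq:decay}
 \alpha_1(\|\ox(n)\|_{x^\star})\le\beta_0(W_0,n).
\end{equation}
Both choices below satisfy $\beta_0(s,0)\ge s$. By \eqref{eq:sandwich} it
therefore suffices to show $V_N(\ox(n),p_n)\le\beta_0(W_0,n)$ for $n\ge1$.

If $\varepsilon>0$, then $\theta:=\alpha\varepsilon-b$ is positive and at least
$b$. Since $W_n=V_N(x(n),p_{n-1})$, Assumption~\ref{ass:lip} and the second line
of \eqref{eq:chain} give
\[
 V_N(\ox(n),p_n)\le W_n+b\le W_0-(n-1)\theta .
\]
As $s-\tau\le s^2/(s+\tau)$ for $s>0$ and $\tau\ge0$, we may take
$\beta_0(s,t):=s^2/(s+\theta(t-1)^+)$, with $\beta_0(0,t):=0$.

In the degenerate case $\varepsilon=0$ we have $b=0$, so close pairs have equal
values. Then $v_k:=V_N(x(k),p_k)$ satisfies $v_0=W_0$, $v_n=V_N(\ox(n),p_n)$
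and, by (i), $v_k-v_{k+1}\ge\alpha\lambda(x(k),p_k)\ge0$. The nominal inputs at
times $k,\dots,k+N-1$ are admissible for $(x(k),p_k)$, so
$\alpha v_k\le v_k-v_{k+N}$. Hence $v_n\le(1-\alpha)^{\lfloor n/N\rfloor}W_0$,
and we take $\beta_0(s,t):=(1-\alpha)^{t/N-1}s$.

It remains to bound $W_0$. We have $V_N(x^\star,p^\star)=0$, so $N\ge2$ and the
positivity of $\ell$ force $g(x^\star,p^\star)=x^\star$. By invariance, $\cL$
contains every point within distance $\Delta_x$ of $x^\star$. Thus
$r:=\|\ox(0)\|_{x^\star}>\Delta_x$, and \eqref{eq:sandwich} gives
$W_0\le\alpha_2(r+R)\le\alpha_2((1+R/\Delta_x)r)$. By \eqref{eq:decay}, the
claim holds with
$\beta(r,t):=\alpha_1^{-1}\bigl(\beta_0(\alpha_2((1+R/\Delta_x)r),t)\bigr)$.
\end{proof}

The comparison bounds in Theorem~11 of PMG imply \eqref{eq:sandwich}. For a
given nominal parameter sequence, $R=\|p_0\|_{p^\star}+\Delta_p$ covers all
disturbances. Theorem~\ref{thm:stability} then gives their conclusion that
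$x^\star$ is $\cL$--practically asymptotically stable on $A$.

\section{Update Techniques}\label{sec:updates}

The proofs do not depend on how $\omu_N$ is computed. They apply to any update
that satisfies Assumption~\ref{ass:lip} and keeps the plant within the bounds
\eqref{eq:bounds}. For a discussion of the Lipschitz bounds for sensitivity,
realtime and hierarchical updates we refer to Section~4 of PMG.

One implementation issue deserves attention. Algorithm~1 of PMG computes each
prediction from the latest measurement and the updated control, whereas their
proofs use \eqref{eq:nominal}. Their threshold \eqref{eq:old} leaves enough room
for our argument to handle such resets, provided the true successor stays near
the nominal one. Call sequences $x(n)\in\cF$, $\ox(n)\in X$ and
$p_n,\op_n\in P^N$ a \emph{solution with resets} if they satisfy
\eqref{eq:bounds} and
\begin{equation}\label{eq:link}
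 \|\ox(n+1)\|_{g(x(n),p_n)}\le\Delta_x\qquad\text{for all }n\in\N_0 .
\end{equation}

\begin{proposition}\label{prop:reset}
Let the hypotheses of Theorem~\ref{thm:performance} hold with
$\varepsilon\ge a+2b/\alpha$, and let $\cL$ be forward invariant along all
solutions with resets. Then every such solution with $x(0)\in D$ or
$\ox(0)\in D$ satisfies
$\alpha\sum_{n:\,\ox(n)\in D}c_n\le V_N(\ox(0),\op_0)-\sigma$.
\end{proposition}

\begin{proof}
Let $\ox(K)\in D$. Starting at a time $n<K$ with $\ox(n)$ replaced by $x(n)$
gives another solution with resets, so invariance yields $x(n)\in D$. Put
$y(n):=x(n)$ for $n<K$ and $y(K):=\ox(K)$, and define $W_n$ by \eqref{eq:W}. For
$1\le n\le K$, Assumption~\ref{ass:lip} and \eqref{eq:link} give
\[
 V_N(y(n),p_n)\le V_N(\ox(n),p_n)+b\le W_n+2b ,
\]
and $V_N(y(0),p_0)\le W_0+b$ as before. So \eqref{eq:chain} holds with $2b$ in
place of $b$, and $\alpha\sum_{n=0}^Kc_n\le W_0-\sigma$. If no $\ox(K)$ lies in
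$D$, the same step with $K=0$ and $y(0)=x(0)$ gives $W_0-\sigma\ge0$.
\end{proof}

\section{Example}\label{sec:example}

A system with three states shows that neither the exception in
Remark~\ref{rem:compare}(i) nor condition \eqref{eq:link} can simply be dropped.
Let $X=\mathbb X=A=\cF=\{0,1,20\}\subset\mathbb R$ and $U=\mathbb U=\{0,1\}$,
and let $P$ be a single point, which we omit from the notation. Take
$x^\star=0$, $N=2$, $\Delta_x=\Delta_p=1$ and
\[
 \ell(x,u)=x,\qquad f(20,0)=1,\qquad f(1,0)=f(0,0)=0,\qquad f(x,1)=x .
\]
Then $\mu_2\equiv0$ is optimal, $V_2(0)=0$, $V_2(1)=1$, $V_2(20)=21$, and
$V_2(x)-V_2(g(x))=x$. The affine Lipschitz bounds hold for every update with
$L_\ell=L_V=1$ and $S_\ell=S_V=0$, so $a=b=2$. The smallest forward invariant
set containing $0$ is $\cL=\{0,1\}$. For $\alpha=1/2$ and $\varepsilon=12$,
conditions (i), (iii) and \eqref{eq:old} hold, and $\sigma=V_2(1)=1$.

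For the solution $x\equiv\ox\equiv0$, the inequality
$\alpha\overline V\le V_2(0)-\sigma$ reads $0\le-1$. Hence the estimate cannot
hold for all initial states in $A$.

Next take $\omu_2\equiv1$, start at $20$ without disturbances, and compute the
predictions with the updated control. Then $x\equiv\ox\equiv20$, so
\eqref{eq:bounds} holds while \eqref{eq:nominal} and \eqref{eq:link} fail. Every
$c_n$ equals $8$, and $\overline V=\infty$. Some link between the true and the
nominal successor is therefore necessary.

\section{Conclusions and Outlook}\label{sec:end}

Telescoping predicted values proves the performance estimate of PMG with one
comparison of values per step, apart from solutions starting in $\cL$, for which
it can fail. The term $2b+L_V\Delta_p$ in the threshold is reduced to $b$. With
the original threshold and comparison bounds on $V_N$, practical stability
follows with an explicit $\cKL$ function for bounded initial parameters. It
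would be useful to derive the closeness of the true and nominal states, which is
assumed here as in PMG, from properties of particular update laws.

\begin{thebibliography}{99}

\bibitem[Bock et~al.(2007)]{BDKS07}
H.G. Bock, M.~Diehl, E.A. Kostina, and J.P. Schl\"oder.
Constrained optimal feedback control of systems governed by large differential
algebraic equations.
In \emph{Real-Time PDE-Constrained Optimization}, 3--22. SIAM, 2007.

\bibitem[Diehl et~al.(2005)]{DBS05}
M.~Diehl, H.G. Bock, and J.P. Schl\"oder.
A real-time iteration scheme for nonlinear optimization in optimal feedback
control. \emph{SIAM J. Control Optim.}, 43(5):1714--1736, 2005.

\bibitem[Gr\"une and Palma(2015)]{GPa15}
L.~Gr\"une and V.G. Palma.
Robustness of performance and stability for multistep and updated multistep MPC
schemes. \emph{Discrete Contin. Dyn. Syst.}, 35(9):4385--4414, 2015.

\bibitem[Gr\"une and Pannek(2009)]{GP09}
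L.~Gr\"une and J.~Pannek.
Practical NMPC suboptimality estimates along trajectories.
\emph{Systems Control Lett.}, 58(3):161--168, 2009.

\bibitem[Gr\"une and Pannek(2011)]{GP11}
L.~Gr\"une and J.~Pannek.
\emph{Nonlinear Model Predictive Control: Theory and Algorithms}.
Springer, 2011.

\bibitem[Gr\"une and Rantzer(2008)]{GR08}
L.~Gr\"une and A.~Rantzer.
On the infinite horizon performance of receding horizon controllers.
\emph{IEEE Trans. Automat. Control}, 53(9):2100--2111, 2008.

\bibitem[Lincoln and Rantzer(2006)]{LR06}
B.~Lincoln and A.~Rantzer.
Relaxing dynamic programming.
\emph{IEEE Trans. Automat. Control}, 51(8):1249--1260, 2006.

\bibitem[Mayne et~al.(2000)]{MRRS00}
D.Q. Mayne, J.B. Rawlings, C.V. Rao, and P.O.M. Scokaert.
Constrained model predictive control: Stability and optimality.
\emph{Automatica}, 36(6):789--814, 2000.

\bibitem[Mayne et~al.(2005)]{MSR05}
D.Q. Mayne, M.M. Seron, and S.V. Rakovi\'c.
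Robust model predictive control of constrained linear systems with bounded
disturbances. \emph{Automatica}, 41(2):219--224, 2005.

\bibitem[Moldenhauer et~al.(2026)]{MWPNG26}
R.H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto.
Discounted MPC and infinite-horizon optimal control under plant-model mismatch:
Stability and suboptimality. arXiv:2604.08521, 2026.

\bibitem[Pannek and Gerdts(2012)]{PG12}
J.~Pannek and M.~Gerdts.
Performance bounds for NMPC combined with sensitivity updates.
arXiv:1204.3592, 2012.

\bibitem[Pannek et~al.(2013)]{PMG13}
J.~Pannek, J.~Michael, and M.~Gerdts.
A general framework for nonlinear model predictive control with abstract
updates. arXiv:1309.1610, 2013.

\bibitem[Schwenkel et~al.(2019)]{SKMA19}
L.~Schwenkel, J.~K\"ohler, M.A. M\"uller, and F.~Allg\"ower.
Robust economic model predictive control without terminal conditions.
arXiv:1911.12235, 2019.

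\bibitem[Zavala and Biegler(2009)]{ZB09}
V.M. Zavala and L.T. Biegler.
The advanced-step NMPC controller: Optimality, stability and robustness.
\emph{Automatica}, 45(1):86--93, 2009.

\end{thebibliography}
\end{document}
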